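# How much return coverage does return-conditioned supervised learning need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandfonbrener et al. (2022) proved that return-conditioned supervised learning (RCSL) falls short of its target return by at most $\epsilon(1/\alpha+2)H^2$. Here $H$ is the horizon, $\epsilon$ is the distance from determinism, and $\alpha$ is the return coverage. We remove the factor $1/\alpha$. Under the same assumptions, a sampling rule that contrasts the return-conditioned model with an unconditioned one has shortfall at most $\epsilon H^2$ whenever $\alpha>1-(1-\epsilon)^H$. This includes every case in which the earlier bound is nontrivial. The threshold is exact: at or below it, no offline algorithm can guarantee to hit the target more often than the behavior policy does. With $N$ trajectories and a realizable class $\Pi$, the regret away from the threshold is $O(\epsilon H^2+H\log|\Pi|/(\alpha N))$, which we show is minimax optimal. Earlier bounds decay as $N^{-1/4}$ and need further coverage assumptions.

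## 1 Introduction

RCSL fits a model of the action given the state and the future return, and then acts by requesting a high return [2, 3, 4]. Its known weakness is luck. A trajectory may reach the target through an unlikely transition, and the model then imitates actions that did not earn the outcome. Brandfonbrener et al. [1] bounded this effect in nearly deterministic environments. Their bound divides the noise level by the probability that the behavior policy hits the target, so it is weakest when good trajectories are rare.

This leaves three questions.

- Must rare successes amplify the noise, or can a purely supervised method avoid this?
- What is the least return coverage that supports any guarantee?
- How many trajectories are needed?

We show that the amplification comes from the sampling rule. It is unavoidable for rules that see only the target-conditioned policy, and it disappears when an unconditioned action model is also available. The new rule uses no value function, dynamics model or further interaction. We then identify the exact coverage threshold and the minimax sample complexity. The analysis also gives a $1/N$ rate for unmodified RCSL.

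## 2 Preliminaries

### 2.1 Setup

The data are $N$ independent trajectories of a behavior policy $\beta$ in an MDP with horizon $H$ and rewards in $[0,1]$. The state $s_t$ includes the time step and is Markov for both the environment and $\beta$. The full history always qualifies. Write $g_t=\sum_{i\ge t}r_i$ and $J(\pi)=\mathbb E_\pi g_1$, and let $\pi^*$ be an optimal policy. Action distributions, including $P_\beta(\cdot|s,g)$, are represented by densities with respect to a fixed probability measure $\nu$. For a finite action set, take $\nu$ uniform.

A conditioning function $f$ assigns a target to each state. A trajectory *hits* if $g_1=f(s_1)$, and we set $\operatorname{miss}(\pi)=P_\pi(g_1\ne f(s_1))$. Define
$$h(s)=P_\beta(g_t=f(s)\mid s_t=s),\qquad h(s,a)=P_\beta(g_t=f(s)\mid s_t=s,a_t=a).$$
These are defined everywhere by running $\beta$ from $s$ or $(s,a)$. At the end of an episode, $h(s_{H+1})=\mathbf 1[f(s_{H+1})=0]$.

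We use the three assumptions of [1, Theorem 1].

- **(A1) Return coverage.** $h(s_1)\ge\alpha>0$ for every initial state.
- **(A2) Near determinism.** Each $(s,a)$ has a *nominal* reward and next state, which together have probability at least $1-\epsilon>0$.
- **(A3) Consistency.** $f(s_{t+1})=f(s_t)-r_t$ on every transition.

Put
$$\kappa_t=1-(1-\epsilon)^t,\qquad \kappa=\kappa_H\le\epsilon H.$$
Under any policy, all transitions are nominal with probability at least $1-\kappa$. By (A1) we have $f(s_1)\in[0,H]$, so
$$\mathbb E f(s_1)-J(\pi)\le H\operatorname{miss}(\pi).\tag{1}$$

### 2.2 The guided policy

With infinite data, RCSL follows
$$\pi_f(a|s)=P_\beta(a|s,f(s))=\beta(a|s)\frac{h(s,a)}{h(s)}.\tag{2}$$
Where $h(s)=0$ we set $\pi_f=\beta$.

Let $\hat\pi(a|s,g)$ estimate $P_\beta(a|s,g)$, and write $\hat\pi_f(a|s)=\hat\pi(a|s,f(s))$. Let $\hat\beta(a|s)$ estimate $\beta$. Along an episode, define the running likelihoods
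$$\hat p_t=\prod_{i\le t}\hat\pi_f(a_i|s_i),\qquad \hat q_t=\prod_{i\le t}\hat\beta(a_i|s_i).$$
Let $p_t$ and $q_t$ be the same products for $\pi_f$ and $\beta$. For $\lambda\in(0,1)$, the **guided policy** draws $a_t$ from
$$\hat\pi^\lambda(a\mid\text{history})\ \propto\ \Big(\hat p_{t-1}\,\hat\pi_f(a|s_t)-\lambda\,\hat q_{t-1}\,\hat\beta(a|s_t)\Big)_+.\tag{3}$$
We write $\pi^\lambda$ when both models are exact.

Let $w_t=\hat p_t-\lambda\hat q_t$, so that $w_0=1-\lambda$. The expression inside the parentheses integrates to $w_{t-1}$, so the normalizer is at least $w_{t-1}$. By induction, the rule is well defined and keeps $w_t>0$. Each chosen action has density at most $w_t/w_{t-1}$. Multiplying gives, for every history,
$$\prod_{i\le t}\hat\pi^\lambda(a_i\mid\text{history})\le\frac{(\hat p_t-\lambda\hat q_t)_+}{1-\lambda}.\tag{4}$$
Keeping $w_t$ positive will remove the effect of luck. Inequality (4) will keep estimation errors from compounding.

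### 2.3 Related work

The closest work is [1]. We adopt its assumptions and its idea of telescoping the ratios in (2). Its $N^{-1/4}$ rate reappears in the stitching method of Liu et al. [5], who suggest that the rate is an artifact of the analysis. Yang and Zhang [6] also build on that rate.

Russo [7] shows that success conditioning solves a trust-region problem, and bounds the effect of estimation error by the square root of the excess loss times an occupancy ratio. Sarangi and Sinha [8] compare contrastive objectives with success conditioning at the population level. Iterated conditioning, which needs fresh rollouts, is studied in [9, 10]. The methods of [11, 12] address luck by learning a different conditioning variable.

Contrasting conditioned and unconditioned models is an established idea. It underlies classifier-free guidance [13], and Eysenbach et al. [14] and Frans et al. [15] use the ratio of such models for policy improvement. Positive-part residuals come from speculative decoding [16], and a version with running weights appears in block verification [17]. There they serve to reproduce a target distribution exactly. Our contribution is their use against luck, with the resulting guarantees and lower bounds.

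The statistical argument follows the Hellinger analysis of maximum likelihood [18] and its horizon-free application to imitation by Foster, Block and Misra [19]. Lemmas 2 and 3 below are variants of known tools, and we prove them in the form needed.

## 3 When does the guided policy reach its target?

We first suppose that both models are exact.

**Theorem 1 (Alignment without amplification).** *Assume (A1)–(A3) and $\kappa<\alpha$. For every $\lambda\in(\kappa/\alpha,1)$,*
$$\operatorname{miss}(\pi^\lambda)\le\kappa,\qquad\text{and hence}\qquad \mathbb E f(s_1)-J(\pi^\lambda)\le\epsilon H^2.$$

The proof is in Appendix A.1. It shows that the policy hits on every episode whose transitions are all nominal. The choice $\lambda=1/2$ works whenever $\kappa<\alpha/2$, with no further knowledge of $\epsilon$ or $\alpha$.

The bound $\epsilon(1/\alpha+2)H^2$ of [1] is below the trivial value $H$ only if $\epsilon H<\alpha$. Theorem 1 applies throughout that range and is smaller by the factor $1/\alpha+2$.

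Call $f$ an *optimal target* if $\pi^*$ earns at most $f(s_1)$ whenever all its transitions are nominal. The best return under the nominal dynamics is one example. The target used in [1, Corollary 1] is another. For such $f$ we have $J(\pi^*)\le\mathbb Ef(s_1)+H\kappa$, so (1) gives
$$J(\pi^*)-J(\pi)\le H\big(\kappa+\operatorname{miss}(\pi)\big).\tag{5}$$

**Corollary 1.** *If $f$ is an optimal target in Theorem 1, then $J(\pi^*)-J(\pi^\lambda)\le2\epsilon H^2$.*

**Tightness.** Theorem 3 below shows that both the miss probability $\kappa$ and the threshold $\alpha>\kappa$ are optimal. The next result shows that information beyond $\pi_f$ is necessary. It also sharpens the bound for unguided RCSL.

**Proposition 1 (Limits of unguided sampling).**

1. *Under (A1)–(A3), $\operatorname{miss}(\pi_f)\le\kappa/\alpha$.*
2. *Let $0<\kappa<\alpha\le1/2$. Any rule that builds a policy from $f$ and $\pi_f$ alone has regret at least $H\kappa/(16\alpha)$ on some problem satisfying (A1)–(A3) with $f(s_1)=J(\pi^*)$.*

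The proof is in Appendix A.4. Part 2 covers greedy, temperature and top-$k$ sampling.

**Small, frequent noise.** Assumption (A2) excludes environments that perturb every transition slightly. Guidance also helps in such environments. Define the luck at step $t$ by $\xi_t=h(s_{t+1})-h(s_t,a_t)$, which has conditional mean zero.

- **(A2′) Sub-Gaussian luck.** $\mathbb E[e^{-u\xi_t}\mid s_t,a_t]\le e^{u^2\sigma^2/2}$ for all $u\ge0$ and all $(s_t,a_t)$.

**Proposition 2.** *Under (A1), (A2′) and (A3), every $\lambda\in(0,1)$ satisfies*
$$\operatorname{miss}(\pi^\lambda)\le\exp\Big(-\frac{\lambda^2\alpha^2}{2H\sigma^2}\Big).$$

This is also proved in Appendix A.1.

## 4 Sample complexity of guided RCSL

For action densities $x$ and $y$, let $\rho(x,y)=\int\sqrt{xy}\,d\nu$ be their Hellinger affinity. We measure the errors of the two models by
$$\ell(\hat\pi)=1-\mathbb E_\beta\prod_{t=1}^H\rho\big(P_\beta(\cdot|s_t,g_t),\hat\pi(\cdot|s_t,g_t)\big),$$
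$$\ell_0(\hat\beta)=1-\mathbb E_\beta\prod_{t=1}^H\rho\big(\beta(\cdot|s_t),\hat\beta(\cdot|s_t)\big).$$
Both are expectations under the training distribution.

The noise of the environment enters through one quantity. For $\theta\in(0,1)$ and $\mu>0$, let $\Lambda(\theta,\mu)$ be the supremum over all policies of the probability of the event
$$B=\big\{\exists\, t\in\{0,\dots,H\}:\ p_i>\theta q_i\text{ for all }i\le t,\ \text{ and }\ q_th(s_{t+1})<\mu p_t\big\}.$$
In a deterministic MDP, $q_th(s_{t+1})/p_t$ stays equal to $h(s_1)$. So $B$ describes a poor initial state or an unlucky run of transitions.

**Theorem 2 (Reduction to supervised learning).** *Assume only (A3). For $0<\theta<\lambda<1$, $\mu>0$, and any models $\hat\pi$ and $\hat\beta$,*
$$\operatorname{miss}(\hat\pi^\lambda)\le\Lambda(\theta,\mu)+\frac{96}{(1-\lambda)(1-\theta/\lambda)}\Big(\frac{\ell(\hat\pi)}{\mu}+\ell_0(\hat\beta)\Big),$$
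$$\operatorname{miss}(\hat\pi_f)\le\Lambda(\theta,\mu)+2\theta+\frac{96\,\ell(\hat\pi)}{\mu}.$$

The proof is in Appendix A.2. Both bounds are linear in the losses, and guidance removes the term $2\theta$.

Now let $\hat\pi$ and $\hat\beta$ minimize the empirical log loss over finite classes $\Pi$ and $\mathcal B$. As in [1], define the approximation error by
$$\epsilon_\Pi=\min_{\pi\in\Pi}\frac1H\sum_{t=1}^H\mathbb E_\beta\, D_{\rm KL}\big(P_\beta(\cdot|s_t,g_t)\,\|\,\pi(\cdot|s_t,g_t)\big).$$
Define $\epsilon_{\mathcal B}$ in the same way for $\beta$, and put
$$\Delta_\Pi=\frac{2\log|\Pi|}{N}+\frac{H\epsilon_\Pi}{2},\qquad \Delta_{\mathcal B}=\frac{2\log|\mathcal B|}{N}+\frac{H\epsilon_{\mathcal B}}{2}.$$

**Corollary 2 (Sample complexity).** *Assume (A1) and (A3). Expectations below are over the data.*

1. *Under (A2), for $\kappa/\alpha<\lambda<1$,*
$$\mathbb E\operatorname{miss}(\hat\pi^\lambda)\le\kappa+\frac{384}{(1-\lambda)(\lambda-\kappa/\alpha)^2}\Big(\frac{\Delta_\Pi}{\alpha}+\Delta_{\mathcal B}\Big).$$
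2. *Under (A2), unguided RCSL satisfies $\mathbb E\operatorname{miss}(\hat\pi_f)\le(5\kappa+192\Delta_\Pi)/\alpha$.*
3. *Under (A2′), $\mathbb E\operatorname{miss}(\hat\pi^{1/2})\le e^{-\alpha^2/(128H\sigma^2)}+768(\Delta_\Pi/\alpha+\Delta_{\mathcal B})$.*

*If $\epsilon_\Pi=\epsilon_{\mathcal B}=0$, the bounds also hold without the expectation, with probability at least $1-2\delta$, after replacing $|\Pi|$ and $|\mathcal B|$ by $|\Pi|/\delta$ and $|\mathcal B|/\delta$.*

The proof is in Appendix A.3. Inequalities (1) and (5) convert these into bounds on shortfall and regret.

**Tightness.** The following lower bounds apply to every offline algorithm, including dynamic programming and model-based methods.

**Theorem 3 (Lower bounds).** *Fix $H$, $N$, $\epsilon$, $\alpha\in(0,1/2]$ and $\zeta\in(0,1)$. In each case below there is a finite family of problems satisfying (A1)–(A3). Its members share $\beta$, an optimal target $f$ with $f(s_1)=J(\pi^*)$, and a class $\Pi$ with $\epsilon_\Pi=0$. For any algorithm, even one given $\beta$, $f$ and $\Pi$, the stated bounds hold on average over the family.*

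1. *For any integer $d\ge1$, with $|\Pi|\le2^d$, the expected miss probability is at least $\frac14\min\{1,\frac{d}{8\alpha N}\}$. The regret is $H$ times the miss probability.*
2. *If $\kappa\le1/2$, then with $|\Pi|\le2$ the expected miss probability is at least $(1-\zeta)\kappa$. The expected regret is at least $(1-\zeta)H\kappa/2$.*
3. *If $\alpha\le\kappa_m$ for some $m\le H$, then for any integer $K\ge2$, with $|\Pi|\le K$, the expected miss probability is at least $(1-\zeta)(1-1/K)(1-\alpha)$. The regret is $H-m+1$ times the miss probability.*

The proof is in Appendix A.5. We record two consequences for $\alpha\le1/2$ and realizable classes.

First, the threshold is exact. For $\alpha>\kappa$, the best worst-case miss probability tends to exactly $\kappa$ as $N\to\infty$, by Corollary 2 and part 2. For $\alpha\le\kappa$, part 3 with $m=H$ keeps it arbitrarily close to $1-\alpha$ for every $N$, using a class whose size does not depend on $N$. The behavior policy already achieves $1-\alpha$.

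Second, suppose that $\kappa\le\alpha/4$, that $f$ is an optimal target, and that $\max\{2,|\mathcal B|\}\le|\Pi|$. Then $\kappa\ge\epsilon H/2$, and the minimax expected regret over problems and classes of these sizes is
$$\Theta\Big(\min\Big\{H,\ \epsilon H^2+\frac{H\log|\Pi|}{\alpha N}\Big\}\Big).\tag{6}$$
The policy $\hat\pi^{1/2}$ attains it.

## 5 Comparing with earlier bounds

The table lists regret bounds for realizable classes and an optimal target. It omits constants and confidence terms. The last row assumes $\kappa\le\alpha/4$ and $|\mathcal B|\le|\Pi|$.

| Result | Noise term | Statistical term | Coverage required |
|---|---|---|---|
| RCSL [1, Corollary 4] | $\epsilon H^2/\alpha$ | $\frac{C_fH^2\sqrt c}{\alpha}\big(\frac{\log\lvert\Pi\rvert}{N}\big)^{1/4}$ | all states, and occupancy ratio at most $C_f$ |
| RCSL, Corollary 2 | $\epsilon H^2/\alpha$ | $\frac{H\log\lvert\Pi\rvert}{\alpha N}$ | initial states |
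| Guided RCSL, Corollary 2 | $\epsilon H^2$ | $\frac{H\log\lvert\Pi\rvert}{\alpha N}$ | initial states |

Here $c$ is the bound on log-likelihood differences assumed in [1]. We need no such bound. Our dependence on the approximation error is linear, where that of [1] is a square root.

**Coverage.** Requiring coverage only at initial states matters. If $h(s)>0$ at every reachable state, then $f(s_H)\in[0,1]$. Consistency then gives $|g_1-f(s_1)|=|r_H-f(s_H)|\le1$. So coverage at all states forces every behavior trajectory to be within one unit of the target already.

**Dynamic programming.** The guarantees for dynamic programming discussed in [1] assume that the data cover an optimal policy. Return coverage does not imply this, because luck can supply it. In parts 2 and 3 of Theorem 3, the optimal action becomes rarer as $N$ grows. These bounds are therefore compatible with the consistency of dynamic programming on a fixed MDP.

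## 6 Discussion

Return coverage must exceed $\kappa$, the amount that luck alone can produce. Once it does, it affects only the number of samples required, provided that the learner compares the conditioned model with the behavior model.

Several limitations remain. The target must be supplied, and $\alpha$ can still be exponentially small in $H$. We have not optimized the constants in Corollary 2 or their growth as $\kappa/\alpha\to1$. Under misspecification our guarantees hold in expectation. The results are theoretical, and we have not tested the rule experimentally.

## A Proofs

For $0\le t\le H$, let $\mathcal F_t$ be generated by the history up to and including $s_{t+1}$. Let $\mathbb E_0$ denote expectation when every action is drawn from $\nu$. The running likelihood $L_t$ of any policy $\pi$ is a mean-one martingale under $\mathbb E_0$. For a stopping time $\tau\le H$ and an $\mathcal F_\tau$-measurable $X\ge0$, we have $\mathbb E_\pi X=\mathbb E_0[L_\tau X]$.

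### A.1 Proof of Theorem 1 and Proposition 2

Fix $\theta\in(0,1)$ and $\mu>0$. Let $\tau$ be the first $t\in\{0,\dots,H\}$ at which
$$p_t\le\theta q_t\qquad\text{or}\qquad q_th(s_{t+1})<\mu p_t,$$
and set $\tau=H$ if there is none. Put $C=\{p_\tau\le\theta q_\tau\}$. The event of Section 4 is then
$$B=\{p_\tau>\theta q_\tau,\ q_\tau h(s_{\tau+1})<\mu p_\tau\}.$$

Outside $B\cup C$ we have $\tau=H$ and $q_Hh(s_{H+1})\ge\mu p_H>0$. Hence $f(s_{H+1})=0$, which by (A3) is a hit. So every policy satisfies
$$\operatorname{miss}(\pi)\le\Lambda(\theta,\mu)+P_\pi(C).\tag{7}$$
The definition of $\tau$ also gives
$$0<\mu\,p_{t-1}\le q_{t-1}h(s_t)\qquad\text{for }1\le t\le\tau.\tag{8}$$

**Lemma 1.** *Assume (A1) and (A3). Under (A2), $\Lambda(\theta,\mu)\le\kappa$ whenever $0<\mu\le\alpha-\kappa/\theta$. Under (A2′), for $0<\mu<\alpha$,*
$$\Lambda(\theta,\mu)\le\exp\Big(-\frac{\theta^2(\alpha-\mu)^2}{2H\sigma^2}\Big).$$

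*Proof.* Call $t$ *active* if $t\le\tau$ and $p_t>\theta q_t$. For active $t$, put $c_t=q_t/p_t\le1/\theta$ and $M_t=c_th(s_{t+1})$. For other $t$, put $c_t=0$. Note that $M_0=h(s_1)\ge\alpha$.

For active $t\ge1$, (8) gives $h(s_t)>0$. Then (2) gives $c_th(s_t,a_t)=c_{t-1}h(s_t)$. Therefore
$$M_{t-1}=c_th(s_t,a_t),\qquad M_t-M_{t-1}=c_t\xi_t.\tag{9}$$
On $B$, every $t\le\tau$ is active and $M_\tau<\mu$.

Assume (A2). Since $h\le1$, a nominal transition satisfies
$$h(s_t,a_t)\le\epsilon+(1-\epsilon)h(s_{t+1}).\tag{10}$$
Multiplying by $c_t$ gives $M_{t-1}\le\epsilon/\theta+(1-\epsilon)M_t$. Suppose that $B$ occurs and all transitions are nominal. Iterating then yields
$$\alpha\le M_0\le\kappa_\tau/\theta+(1-\epsilon)^\tau M_\tau<\kappa/\theta+\mu\le\alpha,$$
a contradiction. So $B$ requires a non-nominal transition and has probability at most $\kappa$.

Assume (A2′) instead. The weight $c_t\in[0,1/\theta]$ is determined by $\mathcal F_{t-1}$ and $a_t$. Under any policy, successive conditioning gives, for $u\ge0$,
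$$\mathbb E\exp\Big(-u\sum_{t=1}^Hc_t\xi_t\Big)\le\exp\Big(\frac{u^2H\sigma^2}{2\theta^2}\Big).$$
On $B$, (9) shows that the sum equals $M_\tau-M_0<-(\alpha-\mu)$. Apply Markov's inequality with $u=\theta^2(\alpha-\mu)/(H\sigma^2)$. ∎

The policy $\pi^\lambda$ keeps $p_t>\lambda q_t$, so $P_{\pi^\lambda}(C)=0$ when $\theta=\lambda$. Theorem 1 follows from (7) and Lemma 1 with $\mu=\alpha-\kappa/\lambda>0$. Proposition 2 follows in the same way by letting $\mu\downarrow0$. ∎

### A.2 Proof of Theorem 2

Let $\rho_t=\rho(\pi_f(\cdot|s_t),\hat\pi_f(\cdot|s_t))$ and $A_t=\prod_{i\le t}\rho_i$. The sequence $A_t$ is nonincreasing with $A_0=1$, and $A_t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 2.** *For every stopping time $\tau\le H$,*
$$\mathbb E_0\big(\sqrt{p_\tau}-\sqrt{\hat p_\tau}\big)^2\le48\,\mathbb E_0[p_\tau(1-A_\tau)].$$
*The same holds for any other pair of policies, with their likelihoods and affinities.*

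*Proof.* Let $Z_t=\sqrt{p_t\hat p_t}$, so that $\mathbb E_0[Z_t\mid\mathcal F_{t-1}]=\rho_tZ_{t-1}$. Put $D=1-\mathbb E_0Z_\tau$ and $b=\mathbb E_0[p_\tau(1-A_\tau)]$. The left side of the claim is $2D$.

Let $\tau'$ be the largest $t\le\tau$ with $A_t\ge1/2$. This is a stopping time because $A_{t+1}$ is $\mathcal F_t$-measurable. The process $Z_t/A_t$ stopped at $\tau'$ is a mean-one martingale. Since $Z_\tau\ge Z_{\tau'}\mathbf 1[\tau'=\tau]$, we get
$$D\le\mathbb E_0[Z_{\tau'}G],\qquad G=\frac1{A_{\tau'}}-\mathbf 1[\tau'=\tau].$$

The variable $G$ is $\mathcal F_{\tau'}$-measurable and lies in $[0,2]$. It also satisfies $G\le4(1-A_\tau)$. Indeed, if $\tau'=\tau$ then $G\le2(1-A_\tau)$, and otherwise $A_\tau<1/2$. Consequently
$$\mathbb E_0[p_{\tau'}G]=\mathbb E_0[p_\tau G]\le4b,\qquad \mathbb E_0[p_{\tau'}G^2]\le8b.$$

Because $Z$ is a supermartingale, $\mathbb E_0(\sqrt{\hat p_{\tau'}}-\sqrt{p_{\tau'}})^2\le2D$. Write $Z_{\tau'}=p_{\tau'}+\sqrt{p_{\tau'}}(\sqrt{\hat p_{\tau'}}-\sqrt{p_{\tau'}})$ and apply Cauchy–Schwarz:
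$$D\le4b+\sqrt{8b}\sqrt{2D}\le12b+D/2.$$
Thus $2D\le48b$. ∎

Return to the stopping time $\tau$ of Appendix A.1, and put
$$u=\big|\sqrt{\hat p_\tau}-\sqrt{p_\tau}\big|,\qquad v=\big|\sqrt{\hat q_\tau}-\sqrt{q_\tau}\big|.$$

*Step 1: transfer to the training distribution.* The variable $\mathbf 1[t\le\tau](A_{t-1}-A_t)$ is nonnegative and $\mathcal F_{t-1}$-measurable. By (A3), $h(s_t)=P_\beta(\text{hit}\mid\mathcal F_{t-1})$. Using (8),
$$\begin{aligned}
\mathbb E_0[p_\tau(1-A_\tau)]&=\sum_{t=1}^H\mathbb E_0\big[p_{t-1}\mathbf 1[t\le\tau](A_{t-1}-A_t)\big]\\
&\le\frac1\mu\sum_{t=1}^H\mathbb E_\beta\big[h(s_t)(A_{t-1}-A_t)\big]\\
&=\frac1\mu\,\mathbb E_\beta\big[\mathbf 1[\text{hit}]\,(1-A_H)\big]\ \le\ \frac{\ell(\hat\pi)}\mu.
\end{aligned}$$
For the last step, a hit has $g_t=f(s_t)$ for all $t$, so $A_H$ equals the product in the definition of $\ell$. Applying Lemma 2 to $(\pi_f,\hat\pi_f)$ and to $(\beta,\hat\beta)$ now gives
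$$\mathbb E_0u^2\le48\,\ell(\hat\pi)/\mu,\qquad \mathbb E_0v^2\le48\,\ell_0(\hat\beta).\tag{11}$$

*Step 2: the guided policy.* On $C$,
$$\sqrt{\hat p_\tau}\le u+\sqrt{\theta q_\tau}\le(u+v)+\sqrt{\theta\hat q_\tau}.$$
Apply the inequality $(x+y)^2\le x^2/(1-k)+y^2/k$ with $k=\theta/\lambda$. On $C$ this gives
$$\hat p_\tau-\lambda\hat q_\tau\le\frac{2(u^2+v^2)}{1-\theta/\lambda}.$$
By (4),
$$P_{\hat\pi^\lambda}(C)\le\frac{\mathbb E_0[\mathbf 1_C(\hat p_\tau-\lambda\hat q_\tau)_+]}{1-\lambda}\le\frac{2\,\mathbb E_0[u^2+v^2]}{(1-\lambda)(1-\theta/\lambda)}.$$
Together with (7) and (11), this proves the first bound.

*Step 3: the unguided policy.* On $C$ we have $\hat p_\tau\le2p_\tau+2u^2\le2\theta q_\tau+2u^2$. Hence $P_{\hat\pi_f}(C)\le2\theta+2\mathbb E_0u^2$. The second bound follows from (7) and (11). ∎

### A.3 Proof of Corollary 2

**Lemma 3.** *The log-loss minimizer satisfies $\mathbb E\,\ell(\hat\pi)\le\Delta_\Pi$. If $\epsilon_\Pi=0$, then $\ell(\hat\pi)\le2\log(|\Pi|/\delta)/N$ with probability at least $1-\delta$. The analogous statements hold for $\ell_0(\hat\beta)$.*

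*Proof.* Write $\pi^\circ(a|s,g)=P_\beta(a|s,g)$. Reveal a behavior trajectory by showing $g_1$ first and then the steps in order. Given the past rewards, knowing $g_1$ is equivalent to knowing $g_t$. By the Markov property, the law of $a_t$ given $g_1$ and the history up to $s_t$ is therefore $\pi^\circ(\cdot|s_t,g_t)$.

Fix $\pi\in\Pi$ and put
$$X_t=\sqrt{\frac{\pi(a_t|s_t,g_t)}{\pi^\circ(a_t|s_t,g_t)}},\qquad \bar\rho_t=\rho\big(\pi^\circ(\cdot|s_t,g_t),\pi(\cdot|s_t,g_t)\big).$$
In this order of revelation, $X_t$ has conditional mean $\bar\rho_t$. So $Y=\prod_t(X_t/\bar\rho_t)$ has mean one, with the convention $0/0=1$. By Cauchy–Schwarz,
$$\mathbb E_\beta\prod_tX_t^{1/2}=\mathbb E_\beta\Big(Y\prod_t\bar\rho_t\Big)^{1/2}\le\sqrt{1-\ell(\pi)}\le e^{-\ell(\pi)/2}.$$

Let $\hat L$ be the log loss summed over all steps and trajectories. Multiplying over the independent trajectories and summing over $\Pi$ gives
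$$\mathbb E\exp\Big(\frac N2\ell(\hat\pi)-\frac14\big(\hat L(\hat\pi)-\hat L(\pi^\circ)\big)\Big)\le|\Pi|.$$
Let $\pi^\dagger$ attain $\epsilon_\Pi$, which we may assume finite. Since $\hat L(\hat\pi)\le\hat L(\pi^\dagger)$, the inequality still holds with $\hat L(\pi^\dagger)$ in place of $\hat L(\hat\pi)$.

The difference $\hat L(\pi^\dagger)-\hat L(\pi^\circ)$ has mean $NH\epsilon_\Pi$, so Jensen's inequality gives the first claim. If $\epsilon_\Pi=0$, the difference vanishes almost surely, and Markov's inequality gives the second. For $\hat\beta$, repeat the argument without revealing $g_1$. ∎

We now combine Theorem 2 with Lemmas 1 and 3. Write $\eta=\kappa/\alpha$.

1. Take $\theta=(\eta+\lambda)/2$ and $\mu=\alpha-\kappa/\theta$. Both $1-\theta/\lambda$ and $\mu/\alpha$ are at least $(\lambda-\eta)/2$, which gives part 1.
2. Part 2 is trivial if $\eta\ge1/2$. Otherwise take $\mu=\alpha/2$ and let $\theta\downarrow2\eta$. The bound becomes $\kappa+4\eta+192\,\ell(\hat\pi)/\alpha$.
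3. For part 3, take $\lambda=1/2$, $\theta=1/4$ and $\mu=\alpha/2$. ∎

### A.4 Proof of Proposition 1

*Part 1.* Let $U(s)$ and $U(s,a)$ be the hit probabilities under $\pi_f$. We show that $h(s)U(s)\ge h(s)-\kappa_k$ when $k$ steps remain. For $k=0$ this holds because $U=h\in\{0,1\}$.

For $k\ge1$, (2) gives $h(s)U(s)=\mathbb E_{a\sim\beta}[h(s,a)U(s,a)]$. So it suffices to show that $xU(s,a)\ge x-\kappa_k$, where $x=h(s,a)$. We may assume $x>\kappa_k\ge\epsilon$. By (10), the nominal successor $\bar s$ has $h(\bar s)\ge(x-\epsilon)/(1-\epsilon)>0$. The induction hypothesis and the identity $\kappa_k=\epsilon+(1-\epsilon)\kappa_{k-1}$ give
$$U(s,a)\ge(1-\epsilon)\Big(1-\frac{\kappa_{k-1}}{h(\bar s)}\Big)\ge(1-\epsilon)\frac{x-\kappa_k}{x-\epsilon}\ge\frac{x-\kappa_k}{x}.$$
The last step uses $x\le1$. Taking $k=H$ proves part 1.

*Building blocks for the lower bounds.* In all remaining constructions, only the first action matters and $\beta$ is uniform afterwards. States record the time and the accumulated reward, so (A3) can be enforced. Fix $m\le H$ and set the target to $F=H-m+1$. There are two absorbing locations, *win* and *lose*. Step $t$ pays 1 if $t\ge m$ and the step ends in *win*, and pays 0 otherwise. A first action is of one of three types.

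- A *good* action moves to *win* and returns $F$.
- A *bad* action moves to *lose* and returns 0.
- A *$y$-lottery*, for $y\le\kappa_m$, moves to *win* with probability $\epsilon'=1-(1-y)^{1/m}\le\epsilon$ at each of the first $m$ steps. If all $m$ chances fail, it moves to *lose*. It returns $F$ with probability $y$ and 0 otherwise.

All three types satisfy (A2).

*Part 2.* Let $m=\lceil H/2\rceil$ and $y=\kappa_m$. Then $F\ge H/2$, and $y\ge\kappa/2$ because $t\mapsto\kappa_t$ is concave. Put
$$R=\frac{\alpha(1-y)}{y(1-\alpha)}>1,\qquad K=\lceil R\rceil\le2R.$$
There is one initial state with $K$ actions. An unknown action $z$ is a $y$-lottery and the others are good. Let $\beta$ give relative weight 1 to $z$ and weight $y$ to each other action. Then
$$h(s_1)=\frac{Ky}{1-y+Ky}\ge\alpha.$$
By (2), $\pi_f$ is uniform at every state, whatever $z$ is. So for some $z$ the rule selects the lottery with probability at least $1/K$. Its regret is then at least
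$$\frac{F(1-y)}{K}\ge\frac{Fy(1-\alpha)}{2\alpha}\ge\frac{H\kappa}{16\alpha}.\qquad∎$$

### A.5 Proof of Theorem 3

In each part, the hidden parameter $z$ is uniform, and $\Pi$ consists of the true conditionals $P_\beta(a|s,g)$ of the members of the family. Every initial state has a good action, so $f$ is an optimal target and $f(s_1)=J(\pi^*)$.

*Part 1.* Take $m=1$ and $K=\lfloor1/\alpha\rfloor\ge\max\{2,1/(2\alpha)\}$ actions, with $\beta$ uniform. Put $\gamma=\min\{1,dK/(4N)\}$. Each initial state $i\in\{1,\dots,d\}$ has probability $\gamma/d$. There, action $z_i\in\{1,2\}$ is good and the others are bad. One further initial state carries the remaining probability and has a known good action. The coverage is $1/K\ge\alpha$.

The probability that the data contain action 1 or 2 at state $i$ is at most $2N\gamma/(dK)\le1/2$. If they do not, then $z_i$ remains uniform given the data, and the output misses from $i$ with conditional probability at least $1/2$. The expected miss probability is therefore at least $\gamma/4\ge\frac14\min\{1,d/(8\alpha N)\}$. Each miss costs $H$.

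*Part 2.* Take $m=1$, one initial state, and actions $0,1,2$. Action $z\in\{1,2\}$ is good and action $3-z$ is bad. Each of these has behavior probability $x=\zeta/(2N)$.

Action 0 starts a fragile path. At every step, including the first, this path pays 1 and continues with probability $1-\epsilon$. Otherwise it pays 0 and moves to *lose*. It satisfies (A2) and misses with probability $\kappa$. Its regret is $\sum_{t=1}^H\kappa_t\ge H\kappa/2$, by concavity. The coverage is $(1-2x)(1-\kappa)+x\ge1/2\ge\alpha$.

With probability at least $1-\zeta$, every trajectory starts with action 0. In that case $z$ remains uniform given the data. Actions 1 and 2 then each have expected miss probability $1/2\ge\kappa$ and expected regret $H/2$. So every first action has expected miss probability at least $\kappa$ and expected regret at least $H\kappa/2$.

*Part 3.* Take the given $m$, one initial state, and actions $0,\dots,K$. Action $z\in\{1,\dots,K\}$ is good and all others are $\alpha$-lotteries, which exist because $\alpha\le\kappa_m$. The coverage is at least $\alpha$. Each nonzero action has behavior probability $\zeta/(KN)$.

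With probability at least $1-\zeta$, every trajectory starts with action 0. In that case $z$ remains uniform given the data, so the output selects it with probability at most $1/K$. Every other action misses with probability $1-\alpha$, and each miss costs $H-m+1$. ∎
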